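# Nonspreading Products of Resolvents for Equilibrium Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each resolvent $T_r$ of an equilibrium bifunction satisfying the usual conditions (A1)–(A4) is nonspreading. We ask when a product $T_{r_n}\cdots T_{r_1}$ is nonspreading. First, we give a necessary and sufficient condition on the parameters for this to hold for all such bifunctions. The condition depends on the order of the factors; for nonincreasing parameters it is $(\sum r_k)^2\le 2\sum r_k^2$. Then we prove that all products are nonspreading if the bifunction is also cyclically monotone of order eight. Order two does not suffice, and we do not determine the least order that does.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F:C\times C\to\mathbb R$ satisfies the conditions (A1)–(A4) recalled in Section 2. The equilibrium problem asks for $x\in C$ with $F(x,y)\ge0$ for all $y\in C$. Its solutions are the fixed points of the resolvent $T_r:H\to C$, $r>0$, which is determined by
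$$F(T_rx,y)+\frac1r\langle y-T_rx,\,T_rx-x\rangle\ge0\qquad\forall y\in C;\tag{1.1}$$
see [1, 2]. Following Kohsaka and Takahashi [3], a mapping $S:C\to C$ is called *nonspreading* if
$$2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|x-Sy\|^2\qquad\forall x,y\in C.\tag{1.2}$$
It is *$\theta$-averaged* if $S=(1-\theta)I+\theta U$ with $U$ nonexpansive.

**Remark 1.1.** With $A=I-S$, inequality (1.2) is equivalent to
$$\|Sx-Sy\|^2\le\|x-y\|^2+2\langle Ax,Ay\rangle;$$
see [4]. Since $2\langle Ax,Ay\rangle\ge-\frac12\|Ax-Ay\|^2$, every $\frac23$-averaged mapping is nonspreading. A product of $n$ firmly nonexpansive mappings is $\frac n{n+1}$-averaged [5]. Hence $T_r$ and $T_{r_2}T_{r_1}$ are nonspreading, but this argument stops at two factors.

In 2010, Plubtieng and Chornphrom [6] studied an iteration that combines a nonspreading mapping with resolvents $T_{r_n}$ of varying parameter. Single resolvents are the standard examples of nonspreading mappings, in Banach spaces [3] and in Hadamard spaces [7]. This suggests a question that we have not found in the literature: when is
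$$W=T_{r_n}\cdots T_{r_1}\tag{1.3}$$
nonspreading?

One case follows quickly from known estimates. Let $F(x,y)=\varphi(y)-\varphi(x)$ with $\varphi$ convex and lower semicontinuous, and put $t=\sum r_k$. Güler's estimate [8] gives
$$\|Wx-z\|^2-\|x-z\|^2\le2t\,(\varphi(z)-\varphi(Wx)).$$
Take $z=Wy$, exchange $x$ and $y$, and add the two inequalities. The result is (1.2). For even $\varphi$ and $y=-x$, it is the discrete form of an inequality used by Bruck [9] for gradient flows. Both arguments need the potential $\varphi$.

In this paper, we treat bifunctions that have no potential. Theorem 3.1 characterizes the parameters for which (1.3) is nonspreading for every $F$. Theorem 3.4 shows that no restriction on the parameters is needed if, for $m=8$,
$$F(z_1,z_2)+F(z_2,z_3)+\cdots+F(z_m,z_1)\le0\qquad\forall z_1,\dots,z_m\in C.\tag{1.4}$$
A bifunction satisfying (1.4) is called *$m$-cyclically monotone* [10]. Ordinary monotonicity is the case $m=2$, and the bifunctions $\varphi(y)-\varphi(x)$ satisfy (1.4) for all $m$.

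## 2. Preliminaries

The standing assumptions are:

- (A1) $F(x,x)=0$ for $x\in C$;
- (A2) $F(x,y)+F(y,x)\le0$ for $x,y\in C$;
- (A3) $\limsup_{s\downarrow0}F(sz+(1-s)x,y)\le F(x,y)$ for $x,y,z\in C$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

**Lemma 2.1** (see [1, 2]). *For $r>0$ and $x\in H$, exactly one point $T_rx\in C$ satisfies (1.1). The mapping $T_r$ is firmly nonexpansive.*

**Lemma 2.2** (see [11]). *A nonexpansive mapping from a subset of $\mathbb R^2$ into $\mathbb R^2$ has a nonexpansive extension to $\mathbb R^2$.*

Fix $r_1,\dots,r_n>0$. Put $t_0=0$, $t_k=r_1+\cdots+r_k$, $t=t_n$ and $I_k=(t_{k-1},t_k]$. For $\gamma_1\ge\cdots\ge\gamma_n\ge0$, define
$$\theta_{kj}=\min\{r_k,(t_k+t_{j-1}-t)^+\},\qquad E(\gamma)=\sum_{k,j=1}^n\theta_{kj}\,r_j\gamma_k\gamma_j,\qquad\xi_k=\sum_{j>k}r_j\gamma_j.\tag{2.1}$$
A *coupling* is a nonnegative $n\times n$ matrix whose $k$th row and $k$th column both sum to $r_k$. Let $\pi_{kl}$ be the length of $I_k\cap(t-I_l)$. Then $\pi$ is a symmetric coupling. The next lemma is a form of the classical rearrangement inequality and its dual.

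**Lemma 2.3.** *For $\gamma_1\ge\cdots\ge\gamma_n\ge0$, the following hold.*

1. *$E(\gamma)=\sum_{k,l}\pi_{kl}\gamma_k\xi_l\le\sum_{k,l}\sigma_{kl}\gamma_k\xi_l$ for every coupling $\sigma$.*
2. *There are real numbers $\phi_k$ such that $\sum r_k\phi_k=-E(\gamma)$ and $\phi_k+\phi_l+\gamma_k\xi_l+\gamma_l\xi_k\ge0$ for all $k,l$.*

*Proof.* The equality in (1) follows from $\sum_{l<j}\pi_{kl}=\theta_{kj}$. Every coupling satisfies
$$\sum_{k\le i,\ l\le j}\sigma_{kl}\ge(t_i+t_j-t)^+,$$
with equality for $\pi$. Both $\gamma$ and $\xi$ are nonnegative combinations of indicators of initial segments, so (1) follows.

By (1), the minimum of $\sum\sigma_{kl}(\gamma_k\xi_l+\gamma_l\xi_k)$ over couplings is $2E(\gamma)$. Linear programming duality gives $u_k,v_l$ with $u_k+v_l\le\gamma_k\xi_l+\gamma_l\xi_k$ and $\sum r_k(u_k+v_k)=2E(\gamma)$. Take $\phi_k=-(u_k+v_k)/2$. ∎

For $x_0\in H$, define the *orbit* $x_k=T_{r_k}x_{k-1}$ and put $a_k=(x_{k-1}-x_k)/r_k$. By (1.1), each pair $(x_k,a_k)$, $k\ge1$, belongs to
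$$G=\{(z,a)\in C\times H:\langle a,w-z\rangle\le F(z,w)\ \ \forall w\in C\}.$$
If $F$ is $m$-cyclically monotone, then (A1) and (1.4) give, for $p\le m$ and $(z_i,c_i)\in G$,
$$\sum_{i=1}^p\langle c_i,z_{i+1}-z_i\rangle\le0,\qquad z_{p+1}=z_1.\tag{2.2}$$
The case $p=2$ always holds. It yields the well-known inequalities
$$\langle a_{k-1}-a_k,a_k\rangle\ge0,\qquad\|a_k\|\le\|a_{k-1}\|\qquad(k\ge2).\tag{2.3}$$

We join the orbit by a polygon. Put $x(0)=x_0$ and, for $s\in I_k$,
$$\hat s=t_k,\qquad a(s)=a_k,\qquad x(s)=x_k+(t_k-s)a_k.$$
Thus $x'(s)=-a(s)$ except at the *grid points* $t_k$. For a second orbit we write $y_k,b_k,y(s),b(s)$. The mapping $W$ satisfies (1.2) at $x_0,y_0$ exactly when the following quantity is nonnegative:
$$\begin{aligned}\Delta&:=\tfrac12\|x_0-y_n\|^2+\tfrac12\|y_0-x_n\|^2-\|x_n-y_n\|^2\\&=\int_0^t\big(\langle a(s),x(s)-y_n\rangle+\langle b(s),y(s)-x_n\rangle\big)\,ds\\&=\sum_kr_k\big(\langle a_k,x_k-y_n\rangle+\langle b_k,y_k-x_n\rangle\big)+\tfrac12\sum_kr_k^2\big(\|a_k\|^2+\|b_k\|^2\big).\end{aligned}\tag{2.4}$$

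For $0<s\le\tau\le t$, put
$$f(s)=\|a(s)\|^2,\qquad e(s,\tau)=\langle a(s),a(s)-a(\tau)\rangle,\qquad c(\tau,s)=\langle a(\tau),x(s)-x(\tau)\rangle.$$
By (2.3), $f$ is nonincreasing and $e\ge0$. A *chain* is a sequence $0<s_0\le\cdots\le s_q\le t$, and its *value* is
$$V(s_0,\dots,s_q)=\sum_{\nu=1}^qc(s_\nu,s_{\nu-1})=\sum_{\nu=1}^q\int_{s_{\nu-1}}^{s_\nu}\big(f(u)-e(u,s_\nu)\big)\,du.\tag{2.5}$$

**Lemma 2.4.** *If $s_q$ is a grid point, then for every $z\in H$,*
$$\langle a(s_0),z-x(s_0)\rangle+V(s_0,\dots,s_q)\le\langle a(s_0),z-x(\hat s_0)\rangle+V(\hat s_0,\dots,\hat s_q).$$
*Moreover, $V(s_0,s_1,\dots,s_q)\le V(s_0,\hat s_1,\dots,\hat s_q)$.*

*Proof.* Substitute $x(s_\nu)=x(\hat s_\nu)+(\hat s_\nu-s_\nu)a(s_\nu)$. In the first inequality, the right side minus the left side is
$$\sum_{\nu=0}^{q-1}(\hat s_\nu-s_\nu)\,e(s_\nu,s_{\nu+1})\ge0.$$
In the second, the difference is the same sum without the term $\nu=0$. ∎

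## 3. Main Results

In this section, we first consider all bifunctions satisfying (A1)–(A4), and then the 8-cyclically monotone ones. We call $(r_1,\dots,r_n)$ *admissible* if $T_{r_n}\cdots T_{r_1}$ is nonspreading on $C$ for all $H$, $C$ and $F$ satisfying (A1)–(A4).

**Theorem 3.1.** *Let $r_1,\dots,r_n>0$, and let $E$ be given by (2.1). Then $(r_1,\dots,r_n)$ is admissible if and only if*
$$2E(\gamma)\le\sum_{k=1}^nr_k^2\gamma_k^2\qquad\text{whenever }\gamma_1\ge\cdots\ge\gamma_n\ge0.\tag{3.1}$$
*If (3.1) fails, there is a counterexample with $C=H=\mathbb R^2$ and $F(x,y)=\langle Bx,y-x\rangle$, where $B$ is odd, monotone and Lipschitz continuous.*

*Proof.* **Step 1.** We show that (3.1) is sufficient. Given two orbits, put
$$\gamma_k=\Big(\tfrac12\|a_k\|^2+\tfrac12\|b_k\|^2\Big)^{1/2}.$$
This sequence is nonincreasing by (2.3). The inequality $\langle a_k-b_l,x_k-y_l\rangle\ge0$ can be written as
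$$\langle a_k,x_k-y_n\rangle+\langle b_l,y_l-x_n\rangle\ge\sum_{j>l}r_j\langle a_k,b_j\rangle+\sum_{j>k}r_j\langle b_l,a_j\rangle.$$
Multiply by $\pi_{kl}$ and sum over $k,l$. Since $\pi$ is a symmetric coupling, (2.4) gives
$$\Delta\ge\sum_kr_k^2\gamma_k^2+\sum_{k,l}\pi_{kl}\sum_{j>l}r_j\big(\langle a_k,b_j\rangle+\langle b_k,a_j\rangle\big).$$
By the Cauchy–Schwarz inequality, $\langle a_k,b_j\rangle+\langle b_k,a_j\rangle\ge-2\gamma_k\gamma_j$. Hence $\Delta\ge\sum r_k^2\gamma_k^2-2E(\gamma)\ge0$.

**Step 2.** Suppose that (3.1) fails at $\gamma$. We construct two finite sequences for which $\Delta<0$. By continuity, we may assume $\gamma_1>\cdots>\gamma_n>0$. Take $\phi_k$ from Lemma 2.3, and choose $\varepsilon>0$ such that
$$\sum r_k^2\gamma_k^2-2E(\gamma)+2\varepsilon t<0.$$
Put $w_k=\phi_k+\varepsilon-\gamma_k\xi_k$ and $\zeta_k=\sum_{j>k}r_jw_j$. For $\lambda>0$, define in $\mathbb R^2$
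$$a_k=\Big(\gamma_k,\frac{w_k}\lambda\Big)\quad(1\le k\le n),\qquad x_k=\Big(\xi_k,\frac\lambda2+\frac{\zeta_k}\lambda\Big)\quad(0\le k\le n),$$
and let $y_k=-x_k$, $b_k=-a_k$. Then $x_{k-1}-x_k=r_ka_k$, so (2.4) applies. As $\lambda\to\infty$, we have for $1\le k,l\le n$
$$\begin{aligned}\langle a_k-a_l,x_k-x_l\rangle&\to(\gamma_k-\gamma_l)(\xi_k-\xi_l)>0\qquad(k\ne l),\\\langle a_k+a_l,x_k+x_l\rangle&\to\phi_k+\phi_l+\gamma_k\xi_l+\gamma_l\xi_k+2\varepsilon>0,\\\Delta&\to2\sum r_k(\phi_k+\varepsilon)+\sum r_k^2\gamma_k^2<0.\end{aligned}$$
Fix $\lambda$ so large that all the expressions on the left have these signs.

**Step 3.** We realize these sequences as orbits by extending finite data, as is done in performance estimation [12]. The points $\pm x_1,\dots,\pm x_n$ are distinct, and the mapping $B_0(\pm x_k)=\pm a_k$ is strictly monotone on this finite set. Hence $I-\beta B_0$ is nonexpansive there for some $\beta>0$. Let $U$ be a nonexpansive extension given by Lemma 2.2, and put
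$$Bx=\frac1\beta\Big(x-\frac{Ux-U(-x)}2\Big).$$
Then $B$ is odd, monotone and Lipschitz continuous, and it extends $B_0$. The bifunction $\langle Bx,y-x\rangle$ satisfies (A1)–(A4), and $T_r=(I+rB)^{-1}$. Thus $\{x_k\}$ and $\{-x_k\}$ are orbits with $\Delta<0$. ∎

The criterion can be evaluated in several natural cases.

**Corollary 3.2.** *Every admissible sequence satisfies*
$$\Big(\sum r_k\Big)^2\le2\sum r_k^2.\tag{3.2}$$
*Conversely, (3.2) implies admissibility if $r_1\ge\cdots\ge r_n$, or if $r_k\ge t_{k-1}$ for all $k$. In particular:*

1. *$(r,\dots,r)$ is admissible if and only if $n\le2$;*
2. *$(\rho,\rho^2,\dots,\rho^n)$ is admissible for all $n$ if and only if $0<\rho\le\frac13$ or $\rho\ge3$.*

*Proof.* Since $\sum_k\theta_{kj}=t_{j-1}$, the choice $\gamma\equiv1$ turns (3.1) into (3.2).

Suppose that $\{r_k\}$ is nonincreasing. Lemma 2.3 with the diagonal coupling gives
$$2E(\gamma)\le\Big(\sum r_k\gamma_k\Big)^2-\sum r_k^2\gamma_k^2.$$
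Chebyshev's inequality with weights $r_k$, the Cauchy–Schwarz inequality and (3.2) give
$$\sum r_k^2\gamma_k^2\ge\frac{\sum r_k^2}{t}\sum r_k\gamma_k^2\ge\frac{\sum r_k^2}{t^2}\Big(\sum r_k\gamma_k\Big)^2\ge\frac12\Big(\sum r_k\gamma_k\Big)^2.$$
These two estimates imply (3.1).

Next, if $r_n\ge t_{n-1}$, then $\theta_{nj}=t_{j-1}$ and $\theta_{kj}=0$ for $k<n$. So (3.1) becomes
$$\sum_jr_j\gamma_j\,(r_j\gamma_j-2t_{j-1}\gamma_n)\ge0.\tag{3.3}$$
If $r_j\ge t_{j-1}$ for every $j$, the $j$th term is nondecreasing in $\gamma_j\ge\gamma_n$. It therefore suffices to test constant $\gamma$, which gives (3.2).

Statement (1) is now immediate. For (2), note that when $\rho\ne1$ the ratio $(\sum r_k)^2/\sum r_k^2$ increases to $(1+\rho)/|1-\rho|$ as $n\to\infty$. ∎

**Corollary 3.3.** *Let $N\ge3$ and $R>0$. Then:*

1. *$T_1^NT_R$ is nonspreading for every $F$ if and only if $R\ge N+\sqrt{2N(N-1)}$;*
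2. *$T_RT_1^N$ is nonspreading for every $F$ if and only if $R\ge N+\frac12(N+1)\sqrt N$.*

*Proof.* For either order, (3.2) says $R\ge N+\sqrt{2N(N-1)}$, which forces $R>2N$. So (1) follows from Corollary 3.2.

For (2), we may assume $R\ge N$ and use (3.3) with $n=N+1$. By Chebyshev's inequality,
$$\sum_{j\le N}\gamma_j\big(\gamma_j-2(j-1)\gamma_n\big)\ge\sum_{j\le N}\gamma_j\big(\gamma_j-(N-1)\gamma_n\big)\ge-\tfrac14N(N-1)^2\gamma_n^2.$$
Equality holds for $\gamma_1=\cdots=\gamma_N=\frac12(N-1)\gamma_n$, and this choice is allowed because $N\ge3$. Thus (3.3) is equivalent to $R(R-2N)\ge\frac14N(N-1)^2$. ∎

For example, $T_1^6T_{14}$ is always nonspreading, while $T_{14}T_1^6$ need not be. This is a nonlinear effect, since the resolvents of a linear operator commute.

We now show that a finite order of cyclic monotonicity removes every restriction on the parameters.

**Theorem 3.4.** *Let $F$ satisfy (A1)–(A4) and be 8-cyclically monotone. Then $W=T_{r_n}\cdots T_{r_1}$ satisfies (1.2) on all of $H$, for every $n$ and all $r_1,\dots,r_n>0$. In particular, $W$ is nonspreading on $C$.*

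*Proof.* Replacing $F$ by $tF$ and $r_k$ by $r_k/t$, we may assume $t=1$. For one orbit, put
$$d(s)=\tfrac12\|x(s)-x(1)\|^2,\qquad J=\int_0^1uf(u)\,du,$$
and let $\Phi_q(s)$ be the largest value of a chain with $s_0=s$ and $s_q=1$. By Lemma 2.4, it suffices to take $s_1,\dots,s_q$ among the grid points. So the maximum exists and $\Phi_q$ is piecewise affine.

Our aim is to prove $\Phi_3\ge0$. A chain of nonnegative value on each orbit will then close up into a cycle of length eight. There are four steps.

**Step 1.** Consider a chain with $q\le7$. If $s_q$ is a grid point, then Lemma 2.4 with $z=x(s_q)$, followed by (2.2), gives
$$\langle a(s_0),x(s_0)-x(s_q)\rangle\ge V(s_0,\dots,s_q).\tag{3.4}$$
We claim that, for arbitrary $s_q$,
$$\langle a(s_0),x(s_0)-x(s_q)\rangle\ge\sum_{\nu=1}^q\int_{s_{\nu-1}}^{s_\nu}\big(f(u)-2e(u,s_\nu)\big)\,du.\tag{3.5}$$
Let $s_q\in I_j$. We distinguish two cases.

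*Case 1: $\langle a(s_0),a_j\rangle\le\|a_j\|^2$.* Moving $s_q$ to $t_j$ adds $(t_j-s_q)\langle a(s_0),a_j\rangle$ to the left side of (3.4) and $(t_j-s_q)\|a_j\|^2$ to the right side. Since (3.4) holds for the new chain, it holds for the original one. This implies (3.5).

*Case 2: $\langle a(s_0),a_j\rangle>\|a_j\|^2$.* Then $s_0\le t_{j-1}$. For $u\le t_{j-1}$, expansion and (2.3) give
$$\begin{aligned}2e(u,t_j)-e(u,t_{j-1})={}&\tfrac12\|a(u)+a_{j-1}-2a_j\|^2+\tfrac12\big(f(u)-\|a_{j-1}\|^2\big)\\&+2\langle a_{j-1}-a_j,a_j\rangle\ \ge\ 0.\end{aligned}$$
Apply (3.4) to the chain with points $\min\{s_\nu,t_{j-1}\}$, and use this inequality for those $\nu$ with $s_\nu\in I_j$. The left side of (3.5) is $\int_{s_0}^{s_q}\langle a(s_0),a(u)\rangle\,du$, and we have just bounded its part over $(s_0,t_{j-1}]$ as required. On $(t_{j-1},s_q]$ we have $\langle a(s_0),a(u)\rangle>f(u)$. This proves (3.5).

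**Step 2.** For $0<\mu<1$, put $g(\mu)=\int_0^1c(\tau,\mu\tau)\,d\tau$. We claim that
$$g(2/3)\ge\tfrac16J+d(2/3).\tag{3.6}$$
Let $D_\mu=\{(u,\tau):\mu\tau<u<\tau<1\}$ and
$$\Lambda(\mu)=\iint_{D_\mu}e(u,\tau)\,du\,d\tau,\qquad M(\mu)=\iint_{D_\mu}f(u)\,du\,d\tau.$$
Then $g=M-\Lambda$. Since $f$ is nonincreasing,
$$(1-\mu)J\le M(\mu)=\int_0^1\big(\min\{u/\mu,1\}-u\big)f(u)\,du\le\frac{1-\mu}\mu J.\tag{3.7}$$
Changing the order of integration in $g(\mu)=\iint_{D_\mu}\langle a(u),a(\tau)\rangle\,du\,d\tau$, we obtain
$$g(\mu)=\int_0^\mu\langle a(s),x(s)-x(s/\mu)\rangle\,ds+d(\mu).$$

Put $\rho=\mu^{1/7}$. Apply (3.5) to the chain $s_\nu=s\rho^{-\nu}$, $0\le\nu\le7$, and integrate over $0<s<\mu$. The terms containing $f$ sum to $\mu M(\mu)$. The substitution $\tau=s\rho^{-\nu}$ bounds the integral of $e$ over the $\nu$th link by $\rho^\nu\Lambda(\rho)$. Hence
$$g(\mu)\ge\mu M(\mu)-2(\rho+\cdots+\rho^7)\Lambda(\rho)+d(\mu).\tag{3.8}$$
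With $\omega(\mu)=(1-\mu)^2/\mu$, it follows from $g=M-\Lambda$ and (3.7) that
$$\Lambda(\mu)\le\omega(\mu)J+14\,\Lambda(\mu^{1/7}).\tag{3.9}$$

Since $\omega(\exp(-h))=4\sinh^2(h/2)$, we have $\omega(\mu^{1/7})\le\omega(\mu)/49$. Also $\Lambda(\mu)=O((1-\mu)^2)$ as $\mu\uparrow1$. Indeed, $e$ is bounded, $\tau-u<1-\mu$ on $D_\mu$, and $e(u,\tau)=0$ unless a grid point lies in $[u,\tau)$. We may therefore iterate (3.9), with a remainder tending to zero, to obtain
$$\Lambda(\mu)\le\omega(\mu)J\sum_{i\ge0}\Big(\frac{14}{49}\Big)^i=\frac75\,\omega(\mu)J.$$

Now take $\mu=2/3$. Then $\omega(\mu)=1/6$, so $\Lambda(\rho)\le J/210$. By convexity, $\rho^\nu\le1-\nu/21$, so $\rho+\cdots+\rho^7\le17/3$. Thus (3.7) and (3.8) give
$$g(2/3)\ge\Big(\frac29-\frac{17}{315}\Big)J+d(2/3),$$
which implies (3.6).

**Step 3.** Put
$$v=\|a_n\|,\qquad\ell(s)=v\int_s^1\|a(u)\|\,du,\qquad L(s)=\int_s^1\ell(p)\,dp.$$
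We claim that
$$d(s)\ge\tfrac13L(s)\qquad(0\le s\le1).\tag{3.10}$$

For a function $\psi$ on $[0,1)$, write $(P\psi)(s)=\frac1{1-s}\int_s^1\psi$. The function $\ell$ is convex, $\ell(1)=0$, and $\ell(s)\ge v^2(1-s)$. Hence, for $j\ge0$,
$$P^{j+1}\ell\le\tfrac12P^j\ell,\qquad P^j\ell(s)\ge2^{-j}v^2(1-s),\qquad\frac{v^2}{18}\le L(2/3)\le\frac19L(0).\tag{3.11}$$

Assume that $d\ge\kappa L$ on $[0,1]$ for some $\kappa\in[0,\frac13]$. This is true for $\kappa=0$, and we shall improve the constant. We have
$$\Phi_1(s)=c(1,s)\ge-\ell(s),\qquad\Phi_{j+1}(s)\ge c(p,s)+\Phi_j(p)\quad(s\le p\le1).\tag{3.12}$$
Since $\int_s^1c(p,s)\,dp=d(s)$, averaging over $p$ gives $\Phi_{j+1}\ge P(\kappa\ell+\Phi_j)$. By induction,
$$\Phi_{j+1}\ge\kappa\,(P\ell+\cdots+P^j\ell)-P^j\ell.\tag{3.13}$$

Put $Q_j=\int_0^1\Phi_j$, $L_0=L(0)$ and $K=v^2/2$. For $s\le2/3$, take $p=3s/2$ in (3.12). By (3.6) and (3.11),
$$\int_0^{2/3}\Phi_{j+1}\ge\frac23\big(g(2/3)+Q_j\big)\ge\frac23Q_j+\frac J9+\frac{2\kappa}{27}K.$$
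For $s>2/3$, use (3.13) and (3.11) to get
$$\int_{2/3}^1\Phi_{j+1}\ge\frac\kappa9(1-2^{-j})K-\frac{2^{-j}}9L_0.$$
Now $L_0=v\int_0^1u\|a(u)\|\,du\ge K$. Also $J\ge2L_0-K$, because $f\ge2v\|a\|-v^2$. Consequently,
$$\tfrac19J+\eta K\ge(\tfrac19+\eta)L_0\qquad(0\le\eta\le\tfrac19).$$
Add the two integral estimates and use this with $\eta=\frac{2\kappa}{27}+\frac\kappa9(1-2^{-j})\le\frac5{81}$. We obtain
$$Q_{j+1}\ge\frac23Q_j+\Big(\frac19+\frac{5\kappa}{27}-\frac{1+\kappa}9\,2^{-j}\Big)L_0.$$
Since $Q_1\ge-L_0$, induction gives
$$Q_j\ge\Big[\frac13+\frac{5\kappa}9+\frac23(1+\kappa)2^{-j}-\Big(\frac53+\frac{8\kappa}9\Big)\Big(\frac23\Big)^{j-1}\Big]L_0.$$
Take $j=7$ and note that $(2/3)^6<1/11$. By (3.4),
$$d(0)=\int_0^1\langle a(s),x(s)-x(1)\rangle\,ds\ge Q_7\ge\Big(\frac2{11}+\frac{47}{99}\kappa\Big)L(0).\tag{3.14}$$

The same estimate holds with any $s\in(0,1)$ in place of $0$. Indeed, if $t_{k-1}\le s<t_k$, then $x_k=T_{t_k-s}x(s)$ by (1.1). So the part of the polygon over $[s,1]$ belongs to an orbit with parameters $t_k-s,r_{k+1},\dots,r_n$. Rescaling its time interval to $[0,1]$ leaves $d$ and $L$ unchanged at corresponding points, and (3.14) applies to it.

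Thus $\kappa$ can be replaced by $\frac2{11}+\frac{47}{99}\kappa$ as long as $\kappa\le\frac13$. Starting from $0$, the iterates of this affine map increase to $\frac9{26}>\frac13$. This proves (3.10).

**Step 4.** By (3.10), we may take $\kappa=\frac13$ in (3.13). Together with (3.11), this gives
$$\Phi_3\ge\tfrac13(P\ell+P^2\ell)-P^2\ell\ge0\qquad\text{on }(0,1).$$
Take two orbits and $s\in(0,1)$. Choose chains $(s,s_1,s_2,1)$ and $(s,s_1',s_2',1)$ of nonnegative value for the first and second orbit, respectively. Apply Lemma 2.4 to the first chain with $z=y_n$ and to the second with $z=x_n$, and add. The resulting right side is the sum (2.2) for the cycle
$$x(\hat s),\quad y_n,\quad y(\hat s_2'),\quad y(\hat s_1'),\quad y(\hat s),\quad x_n,\quad x(\hat s_2),\quad x(\hat s_1).$$
This cycle has eight points, so the sum is nonpositive. Therefore
$$\langle a(s),x(s)-y_n\rangle+\langle b(s),y(s)-x_n\rangle\ge0.$$
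Integrating and using (2.4), we conclude that $\Delta\ge0$. ∎

The proof uses $F$ only through (2.2), so it also applies to operators.

**Corollary 3.5.** *Let $A$ be a maximal monotone operator on $H$ whose graph satisfies (2.2) for $p\le8$. Then every finite product of its resolvents is nonspreading. So is every member of the semigroup generated by $-A$ on $\overline{D(A)}$.*

*Proof.* Use the graph of $A$ in place of $G$. The semigroup is given by the exponential formula $S(t)x=\lim_n(I+\frac tnA)^{-n}x$ for $x\in\overline{D(A)}$ (see [13]), and (1.2) passes to pointwise limits. ∎

**Remark 3.6.** Theorem 3.4 covers bifunctions without a potential. The rotation $B$ of the plane through $\pi/8$ is 8-cyclically monotone but not 9-cyclically monotone [14]. The theorem applies to $F(x,y)=\langle Bx,y-x\rangle+\varphi(y)-\varphi(x)$ for every continuous convex $\varphi$ on $C\subset\mathbb R^2$.

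**Remark 3.7.** Theorem 3.4 cannot be deduced from averagedness as in Remark 1.1. Given positive definite $2\times2$ matrices $B_1,\dots,B_n$, choose a smooth positive definite $B(z)$, $0\le z\le1$, with $B(2^{-k})=B_k$. The function
$$\varphi(w,z)=\tfrac12z^2+\tfrac12\langle B(z)w,w\rangle$$
has a positive definite Hessian on the segment $w=0$. It is therefore convex on $C=\{\|w\|\le\delta\}\times[0,1]$ for small $\delta$.

For $F(x,y)=\varphi(y)-\varphi(x)$, we have $T_1^k(0,1)=(0,2^{-k})$. The derivative of $T_1^n$ at $(0,1)$ acts on the $w$-plane as $(I+B_n)^{-1}\cdots(I+B_1)^{-1}$. Let the $k$th factor approach the orthogonal projection onto the line at angle $k\pi/n$. The image of the first unit vector then approaches $-\cos^n(\pi/n)$ times that vector. The derivative $D$ of a $\theta$-averaged mapping satisfies $\langle Dw,w\rangle\ge(1-2\theta)\|w\|^2$, while $\cos^n(\pi/n)\to1$. Hence no single $\theta<1$ serves for all the products in Theorem 3.4.

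**Remark 3.8.** By Corollary 3.2 and Theorem 3.4, the least $m$ for which $m$-cyclic monotonicity makes all products (1.3) nonspreading satisfies $3\le m\le8$. Its exact value remains open.

## References

[1] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[2] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[3] F. Kohsaka and W. Takahashi, "Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces," *Archiv der Mathematik*, vol. 91, pp. 166–177, 2008.

[4] S. Iemoto and W. Takahashi, "Approximating common fixed points of nonexpansive mappings and nonspreading mappings in a Hilbert space," *Nonlinear Analysis*, vol. 71, pp. e2082–e2089, 2009.

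[5] N. Ogura and I. Yamada, "Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping," *Numerical Functional Analysis and Optimization*, vol. 23, pp. 113–137, 2002.

[6] S. Plubtieng and S. Chornphrom, "Strong convergence theorem for equilibrium problems and fixed points of a nonspreading mapping in Hilbert spaces," *Fixed Point Theory and Applications*, vol. 2010, 2010.

[7] F. Kohsaka, "Fixed points of metrically nonspreading mappings in Hadamard spaces," arXiv:1811.12698, 2018.

[8] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM Journal on Control and Optimization*, vol. 29, pp. 403–419, 1991.

[9] R. E. Bruck, "Asymptotic convergence of nonlinear contraction semigroups in Hilbert space," *Journal of Functional Analysis*, vol. 18, pp. 15–26, 1975.

[10] M. H. Alizadeh, M. Bianchi, N. Hadjisavvas, and R. Pini, "On cyclic and $n$-cyclic monotonicity of bifunctions," *Journal of Global Optimization*, vol. 60, pp. 599–616, 2014.

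[11] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fundamenta Mathematicae*, vol. 22, pp. 77–108, 1934.

[12] E. K. Ryu, A. B. Taylor, C. Bergeling, and P. Giselsson, "Operator splitting performance estimation: tight contraction factors and optimal parameter selection," *SIAM Journal on Optimization*, vol. 30, pp. 2251–2271, 2020.

[13] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[14] S. Bartz, H. H. Bauschke, J. M. Borwein, S. Reich, and X. Wang, "Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative," *Nonlinear Analysis*, vol. 66, pp. 1198–1223, 2007.
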